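# STEERING BY TIES: A SHARP COLLAPSE THRESHOLD FOR VELOCITY TRUST REGIONS IN FLOW MODELS

Claude

*Autonomous unpublished manuscript*

| Sampler | The policy takes over | Collapse to one mode is impossible | Every law on the modes is reachable |
|---|---|---|---|
| ODE | at the start | $\rho\le(1-\varepsilon)(2\log N)^{-2/3}$ | $\rho\ge(1+\varepsilon)(2\log N)^{-2/3}$ |
| ODE | shortly after the mode is chosen | $\rho<1/\sqrt2$ | $\rho>1/\sqrt2$ |
| SDE | at any time | $\rho<1/2$ | not determined here |

Table 1: **What a trust region of radius $\rho$ permits** for a base model with $N\to\infty$ nearly orthogonal modes.

## ABSTRACT

Deviation clipping keeps a reward-tuned flow model within a distance $\rho$ of the pretrained velocity field. We ask how small $\rho$ must be for this constraint to rule out mode collapse. For a base model with $N$ equally likely, nearly orthogonal modes, we prove a sharp threshold at $\rho_*=(2\log N)^{-2/3}$. Below it, every policy needs $N^{1-o(1)}$ modes to account for half of its samples, and we determine the loss to first order. Above it, the trust region contains a policy for every distribution on the modes, including a point mass. The mechanism is a *tie*: a small control can keep many modes equally likely, which postpones the sampler's decision until any chosen mode has caught up. Finally, we show that a late refinement horizon raises the threshold to exactly $1/\sqrt2$, and that stochastic sampling also restores a constant safe radius.

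## 1 INTRODUCTION

Several recent methods post-train flow models by regressing onto reward-guided velocity targets (Zheng et al., 2026; Bergmeister et al., 2026). FlowSRL (Anonymous, 2026) stabilizes this procedure with *deviation clipping*, which projects each target into a ball around the pretrained velocity. Its authors prove that idealized training never leaves that ball. They also observe that diversity collapses regardless, and counter this with a *refinement horizon* that leaves the early part of sampling to the base model.

This raises a quantitative question. *At what radius does the ball itself stop protecting diversity, and how does the horizon change that radius?*

Existing stability bounds do not answer it. The FlowSRL bound on the output KL divergence is at least of order $e^LD\rho$ in dimension $D$, where $L$ is a Lipschitz constant that clipping does not control. Collapsing $N$ equally likely modes to one costs only $\log N$ nats, so in high dimension the bound permits total collapse even if $L$ is ignored. In the other direction, Li et al. (2024) show that tiny errors can make the total variation distance maximal. Their example barely moves any sample, so it says nothing about modes.

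In this work, we solve the problem for nearly orthogonal modes. A policy that simply pushes toward its favorite mode appears to need a constant radius. A much smaller radius suffices if the policy first delays the sampler's decision, and we prove that our way of doing so is optimal, including the leading constant.

**Contributions.** *(i)* We find the critical radius, at which the worst-case loss of log-diversity jumps from order $(\log N)^{1/3}$ to $\log N$. The guarantee below it requires no bound on the policy's derivatives. *(ii)* We show that the same radius reaches modes of extremely small base probability. *(iii)* We determine the critical radius for horizons on either side of the decision time. *(iv)* We prove a constant safe radius for stochastic sampling on any separated set of equally likely, equal-norm modes.

## 2 Background

**Flow matching.** Let $\mathbf x_t=(1-t)\mathbf x_0+t\mathbf x_1$, with data $\mathbf x_0\in\mathbb R^D$ and independent standard Gaussian noise $\mathbf x_1$. The base model is the exact field $\mathbf v^{\rm ref}(\mathbf x,t)=(\mathbf x-\mathbb E[\mathbf x_0\mid\mathbf x_t=\mathbf x])/t$, and sampling integrates a field from $t=1$ to $t=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=|\cdot|/\sqrt D$ for the RMS norm.

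**The trust region.** A *policy* is a measurable field that is locally Lipschitz in $\mathbf x$, uniformly on compact subsets of $t\in(0,1]$. For a radius $\rho$ and a horizon $T$, let $\mathcal V(\rho,T)$ be the set of policies with

$$\|\mathbf v-\mathbf v^{\rm ref}\|\le\rho\ \text{ everywhere},\qquad \mathbf v=\mathbf v^{\rm ref}\ \text{ for }t>T.$$

For FlowSRL with reference penalty $\lambda$, our $\rho$ is the clip radius divided by $1+\lambda$.

**Incoherent modes.** The data is uniform on the modes $\sqrt D\,\mathbf a_1,\dots,\sqrt D\,\mathbf a_N$, where $|\mathbf a_i|=1$. With $\mu=\max_{i\ne j}|\mathbf a_i\cdot\mathbf a_j|$, we assume

$$N\to\infty,\qquad \mu\log N\to0,\qquad D\ge(\log N)^3.\tag{1}$$

This covers orthogonal modes, such as one-hot vectors. By Hoeffding's inequality, it also covers $N$ random sign vectors with high probability whenever $\log N=o(D^{1/3})$.

**Measuring collapse.** Let $\pi_{\mathbf v}(j)$ be the probability that the trajectory of $\mathbf v$ converges to mode $j$. The diversity that the trust region guarantees is

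$$M(\rho,T)=\min\{|S|:\ \pi_{\mathbf v}(S)\ge\tfrac12\text{ for some }\mathbf v\in\mathcal V(\rho,T)\}.$$

We say that *every law is reachable* if $\sup_{\pi^\star}\inf_{\mathbf v\in\mathcal V(\rho,T)}\sum_j|\pi_{\mathbf v}(j)-\pi^\star(j)|\to0$, where $\pi^\star$ ranges over all distributions on the modes.

## 3 What a Velocity Trust Region Protects

We first rewrite sampling as a race between modes (Section 3.1). We then give the threshold (Section 3.2) and two ways to raise it (Section 3.3).

### 3.1 Sampling Is a Race Between Modes

Define a new clock, a rescaled state, and a *score* and a *weight* for each mode by

$$\alpha=\sqrt D\,\frac{1-t}{t},\qquad \mathbf z=\frac{\mathbf x_t}{t},\qquad s_i=\mathbf a_i\cdot\mathbf z,\qquad m_i=\frac{e^{\alpha s_i}}{\sum_le^{\alpha s_l}}.$$

By Bayes' rule, $m_i$ is the posterior probability of mode $i$. Writing primes for derivatives in $\alpha$, the chain rule turns the sampling ODE into

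$$\mathbf z'=\mathbf F_\alpha(\mathbf z)+\mathbf u,\qquad \mathbf F_\alpha(\mathbf z)=\sum_im_i\mathbf a_i,\qquad \mathbf u=-\frac{t}{\sqrt D}(\mathbf v-\mathbf v^{\rm ref}).\tag{2}$$

The control satisfies $|\mathbf u|\le t\rho$ and vanishes before $\alpha_T=\sqrt D(1-T)/T$. The trajectory ends at mode $j$ exactly when $\mathbf z/\alpha\to\mathbf a_j$.

Up to an error $\mu$, each score therefore grows at a rate equal to its weight, plus the control. The weights stay negligible until the *decision time* $\alpha\approx\sqrt{2\log N}$, after which the leader pulls away. We measure the horizon in units of this time and assume

$$\alpha_T/\sqrt{2\log N}\to\beta.$$

A policy that acts on the whole trajectory has $\beta=0$.

### 3.2 Diversity Is Lost All at Once

**Theorem 1** (Collapse threshold, proof in Sections C.3 and C.4)**.** *Assume (1) and $\beta\in[0,1)$. Let*

$$\rho_*=\big(2(1-\beta)\log N\big)^{-2/3},\qquad \theta=2(1-\beta)\rho\log N.$$

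*(a) If $\limsup\rho/\rho_*<1$ and $\theta\to\infty$, then $M(\rho,T)=Ne^{-(1+o(1))\theta}$.*

*(b) If $\liminf\rho/\rho_*>1$, then every law is reachable. In particular, $M(\rho,T)=1$ for large $N$.*

Since $M$ is monotone in $\rho$, part (a) gives $M=N^{1-o(1)}$ for all smaller radii as well. The loss $\log(N/M)$ is linear in $\rho$ and involves neither $D$ nor a smoothness constant. Just below the threshold it is still only of order $(\log N)^{1/3}$.

**Where the exponent comes from.** The following is intuition, for $\beta=0$. If $k$ modes are tied for the lead, they share the weight and advance at rate at most $1/k$. A mode pushed at rate $\rho>1/k$ then catches them, even from far behind. Tying the top $k$ Gaussian scores takes a displacement of about $\sqrt{k/(2\log N)}$, and the control can supply $\rho\sqrt{2\log N}$ before the decision time. Both requirements can be met exactly when $\rho^3(2\log N)^2>1$.

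Because the tie can be held for a long time, the target may also be very rare.

**Corollary 2** (Rare targets, proof in Section C.3)**.** *In the setting of Theorem 1(b), multiply the base weight of one mode $j$ by $w\in(0,1]$, where $\log(1/w)=o(\rho_*D)$. Then the trust region around the new base model contains a policy with $\pi_{\mathbf v}(j)\to1$.*

For example, among $N=D$ orthogonal modes, a vanishing radius can make a mode of probability $e^{-D/\log D}$ almost certain.

### 3.3 Restoring a Constant Safe Radius

**A late horizon.** By Theorem 1, a horizon before the decision time improves the threshold only by the factor $(1-\beta)^{-2/3}$. A later horizon changes its order.

**Theorem 3** (Late horizons, proof in Section C.5)**.** *Assume (1), let $\beta\in(1,\infty]$, and fix $\rho$. If $\rho<1/\sqrt2$, then with probability $1-o(1)$ over the noise, all policies in $\mathcal V(\rho,T)$ end at the same mode as the base model. If $\rho>1/\sqrt2$ and $\beta<\infty$, every law is reachable.*

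**A stochastic sampler.** The standard reverse SDE of a field $\mathbf v$ has drift $2\mathbf v+\mathbf x/(1-t)$ and squared diffusion coefficient $2t/(1-t)$. In the variables $\mathbf y=\alpha\mathbf z$ and $\tau=\alpha^2$, it reads

$$\mathrm d\mathbf y=\Big(\sum_im_i\mathbf a_i+\mathbf u\Big)\mathrm d\tau+\mathrm d\mathbf B_\tau,\qquad\mathbf y_0=\mathbf 0,\qquad m_i\propto e^{\mathbf a_i\cdot\mathbf y}.\tag{3}$$

**Theorem 4** (Stochastic sampling, proof in Section C.6)**.** *Fix $\Delta>0$ and $0<\rho<\Delta/2$, and let $\mathbf a_1,\dots,\mathbf a_N$ be any unit vectors at pairwise distance at least $\Delta$. If sampling a policy in $\mathcal V(\rho,1)$ with (3) ends in a set $S$ of modes with probability at least $1/2$, then*

$$|S|\ge N^{1-\frac{4\rho^2}{\Delta^2-4\rho^2}-o(1)}.$$

Under (1) and with $\rho=0.1$, the same ball therefore guarantees $N^{0.97}$ modes with the SDE and a single mode with the ODE, for large $N$.

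## 4 Conclusions

With deterministic sampling and no horizon, no fixed clip radius protects diversity uniformly over base models. For incoherent modes the safe radius is $(2\log N)^{-2/3}$, and a late horizon or a stochastic sampler makes it constant.

These results are asymptotic, and concern exact integration and point-mass modes. They describe what the trust region permits, and we do not claim that training finds the steering policy. That policy is smooth in $\mathbf x$, but we do not bound its derivatives. Trajectories can also end at blends of modes, even below the threshold. The proof of Theorem 1(a) constrains the mode nearest to such a blend but does not exclude the blend. The boundary cases $\rho\sim\rho_*$ and $\beta=1$ remain open.

## AI USE STATEMENT

This manuscript was written by an AI model. It contains no experiments, and its proofs have not been machine-checked.

## REFERENCES

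M. Albergo, N. Boffi, and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. *JMLR*, 2025.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

Anonymous. FlowSRL: Stable and scalable reinforcement learning for diffusion and flow models. Under review at ICLR 2027, 2026.

M. Ashiq et al. Why DDIM hallucinates more than DDPM: A theoretical analysis of reverse dynamics. arXiv:2605.06831, 2026.

J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

A. Bergmeister et al. Reinforce adjoint matching. arXiv:2605.10759, 2026.

S. Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 1964.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

G. Biroli, T. Bonnaire, V. De Bortoli, and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.

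S. Chen et al. Sampling is as easy as learning the score. *ICLR*, 2023.

G. Li, Y. Wei, Y. Chi, and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.

M. Li and S. Chen. Critical windows: Non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.

R. Li et al. Late activation: A better reward-diversity trade-off for RL-tuned flow models. arXiv:2612.02142, 2026.

A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

E. Ott, C. Grebogi, and J. Yorke. Controlling chaos. *Physical Review Letters*, 1990.

R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

K. Sarkar. Score shocks: The Burgers equation structure of diffusion generative models. arXiv:2604.07404, 2026.

D. Sorokin et al. ImageReFL: Balancing quality and diversity in human-aligned diffusion models. arXiv:2505.22569, 2025.

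M. Su et al. On flow matching KL divergence. arXiv:2511.05480, 2025.

Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2025.

K. Zheng et al. DiffusionNFT: Online diffusion reinforcement with forward process. *ICLR*, 2026.

Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

# Appendix

## A Related Work

**Stability of deterministic samplers.** Bounds on the output of a perturbed flow use derivative or score information in addition to the size of the perturbation (Benton et al., 2024; Li et al., 2024; Albergo et al., 2025; Su et al., 2025; Anonymous, 2026). The counterexample of Li et al. (2024) rounds samples to a fine grid, and those of Zhou (2026) act on rare trajectories of a discretized sampler. In Theorem 1(b), a uniformly vanishing perturbation of the exact ODE moves almost every sample to a different mode. Theorem 1(a) gives the matching guarantee.

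**Mode selection.** The decision time is the collapse transition that Biroli et al. (2024) derive from the random energy model; see also Li & Chen (2024). Wan et al. (2025) prove that unperturbed trajectories are absorbed by clusters and data points. Closest to our mechanism, Ashiq et al. (2026) show that deterministic trajectories can stall between two modes and that noise releases them, and Sarkar (2026) computes error amplification at such a boundary. Holding an unstable state with a small control is a classical idea (Ott et al., 1990). We compute the cost of creating a tie among many modes and prove that no strategy collapses the model at a smaller radius.

**Refinement horizons.** Leaving the high-noise steps to the base model preserves diversity in experiments (Sorokin et al., 2025; Anonymous, 2026; Li et al., 2026). Theorems 1 and 3 give worst-case counterparts of this observation.

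## B Algorithms

**Algorithm 1** Steering by ties.

1. **Input:** noise $\mathbf x_1$, target mode $j$, and $k=\lceil1/\rho_*\rceil$.
2. **Gather:** move the $k$ largest scores to their mean, finishing just before the decision time.
3. **Hold:** keep these scores equal, and raise $s_j$ at a rate slightly above $1/k$.
4. **Release:** once $s_j$ is largest, extend its lead and switch the control off.

## C Proofs and Derivations

Let $\bar\Phi$ be the standard Gaussian tail, and define $b$ by $N\bar\Phi(b)=1$. Then $b^2\sim2\log N$ and $\alpha_T/b\to\beta$. Assumption (1) gives $\mu=o(b^{-2})$ and $b^3=O(\sqrt D)$.

We write $g_i=\mathbf a_i\cdot\mathbf x_1$ for the initial scores and $\xi_i=b(b-g_i)$ for their deficits, ordered as $\xi_{(1)}\le\xi_{(2)}\le\cdots$. For a vector $s$, we write $s_{[i]}$ for its $i$-th largest entry, and define the spread of its top $k$ entries by

$$\mathrm{sp}_k(s)^2=\min_c\sum_{i\le k}(s_{[i]}-c)^2=\frac1k\sum_{i<l\le k}(s_{[i]}-s_{[l]})^2.$$

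With $G$ the Gram matrix of the $\mathbf a_i$, Equation (2) gives

$$s_i'=(Gm)_i+\mathbf a_i\cdot\mathbf u,\qquad|(Gm)_i-m_i|\le\mu.\tag{4}$$

"With high probability" (w.h.p.) means with probability $1-o(1)$. These events, and all terms $o_P$ and $O_P$, do not depend on the policy. Inequalities are asserted for large $N$.

### C.1 Lemma: The leading scores follow a logarithmic profile

**Lemma 5.** *Fix $\delta\in(0,1)$ and let $1\le k=O(b^2)$.*

*(a) For all real $x$, $N\,\mathbb P(\xi_i\le x)\le e^{x+x_+/b^2}$. If $0\le x=o(b)$ and $|S|e^x/N\to\infty$, then $\#\{i\in S:\xi_i\le x\}=(1+o_P(1))|S|e^x/N$.*

*(b) $\xi_{(1)}\ge-O_P(1)$. If $k\to\infty$, then*

$$\xi_{(k)}=\log k+o_P(1),\qquad\frac1k\sum_{i\le k}\xi_{(i)}=\log k-1+o_P(1),\qquad b\,\mathrm{sp}_k(g)=(1+o_P(1))\sqrt k.$$

*(c) $\sum_ie^{-(1+\delta)(\xi_i-\log k)_+}=O_P(k)$.*

*(d) Call a state quiet if $\alpha\le(1-\delta)b$, $\max_is_i\le b+b^{-3/4}$, and $s_i\ge g_i-b^{-3/4}$ for all but at most one $i$. W.h.p., every quiet state has $\max_i|(Gm)_i|\le\nu:=\mu+b^{-3}$.*

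*Proof.* (a) The Gaussian hazard rate $h$ is increasing, and $y\le h(y)\le y+1/y$ for $y>0$. Since $N\,\mathbb P(\xi_i\le x)=\exp\int_{b-x/b}^bh$, we get the upper bound. We also get $N\,\mathbb P(\xi_i\le x)\sim e^x$ when $0\le x=o(b)$.

For the variance we use the comparison argument of Berman (1964). Let $y=b-x/b$. For standard Gaussians with correlation $r$, the derivative in $r$ of the probability that both exceed $y$ is $e^{-y^2/(1+r)}/(2\pi\sqrt{1-r^2})$ (Plackett, 1954). Distinct exceedance indicators therefore have covariance $O(\mu b^2)\bar\Phi(y)^2=o(\bar\Phi(y)^2)$, and Chebyshev's inequality applies.

(b) The bound on $\xi_{(1)}$ is (a) for negative $x$. Fix a small $\varepsilon>0$. By (a) and monotonicity, $\xi_{(i)}=\log i+o_P(1)$ uniformly over $\varepsilon k\le i\le k$. The earlier order statistics are w.h.p. below $\log(2\varepsilon k)$, and (a) gives

$$\mathbb E\sum_i(\log k-\xi_i)^2\mathbf 1\{\xi_i\le\log(2\varepsilon k)\}\le2\int_{-\infty}^{\log(2\varepsilon k)}(\log k-x)^2e^x\,\mathrm dx=O(k\varepsilon\log^2\varepsilon).$$

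The same bound holds for $\sum_{i\le\varepsilon k}\log^2(k/i)$. Letting $\varepsilon\to0$ gives $\sum_{i\le k}(\xi_{(i)}-\log i)^2=o_P(k)$. The claims follow because $\log1,\dots,\log k$ have mean $\log k-1+o(1)$ and variance $1+o(1)$.

(c) By (a), the expectation is at most $\int_0^\infty(1+\delta)e^{-(1+\delta)x}(ke^x)^{1+b^{-2}}\mathrm dx=O(k)$.

(d) Apply (a) with $x=\sqrt b$. W.h.p., every quiet state has at least $e^{\sqrt b}/2$ scores above $b-b^{-1/2}-b^{-3/4}$. Each weight is then at most $2\exp(-\delta\sqrt b+2b^{1/4})\le b^{-3}$, and (4) finishes the proof. □

### C.2 Lemma: Taking the lead once is enough

Our controls are designed one trajectory at a time. This lemma assembles them into a single velocity field.

**Lemma 6.** *Let $\rho\le1$ and $\rho b^2\to\infty$. Fix $c<1$, and let $A=o(\sqrt D)$ be deterministic. Let $j$ be a random mode. Suppose that a control, measurable in $(\mathbf x_1,j,\alpha)$, zero before $\alpha_T$ and bounded by $c\rho$, makes $s_j$ maximal at some time in $[\alpha_T,A]$ w.h.p. Then some $\mathbf v\in\mathcal V(\rho,T)$ has $\sum_i|\pi_{\mathbf v}(i)-\mathbb P(j=i)|=o(1)$.*

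*Proof.* Once $s_j$ is maximal, apply $\mathbf u=\rho\mathbf a_j/2$ for a duration $4b/\rho$, and then no control. While $j$ leads, (4) gives $(s_j-s_i)'\ge\rho(1-\mu)/2-2\mu\ge\rho/4$. The push therefore ends with a lead of at least $b$.

Call a state *captured* if $\alpha\ge b$ and $j$ leads by at least $b-1$. In such a state $1-m_j\le Ne^{-b(b-1)}=o(1)$, so under the base flow every $s_j-s_i$ grows at rate at least $1/2$. Hence $m_j\to1$ and the trajectory ends at $j$.

Let $\mathbf Z_\alpha$ be the resulting random path, and set $\alpha_f=A+4b/\rho=o(\sqrt D)$. On $[0,\alpha_f]$ we have $t=1-o(1)$, so the control is at most $c't\rho$ for a constant $c'<1$. W.h.p., every point within distance $1/2$ of $\mathbf Z_{\alpha_f}$ is captured.

We now mollify, following Ambrosio et al. (2008, Section 8.1). Let $p_\alpha$ be the smooth positive density of the base state. Let $\varphi$ be a smooth density supported in the ball of radius $\kappa<1/2$. For $\alpha\in[\alpha_T,\alpha_f]$, define

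$$f_\alpha(\mathbf z)=(1-\kappa)\,\mathbb E\varphi(\mathbf z-\mathbf Z_\alpha)+\kappa p_\alpha(\mathbf z),\qquad\mathbf u_\alpha(\mathbf z)=\frac{(1-\kappa)\,\mathbb E[\varphi(\mathbf z-\mathbf Z_\alpha)(\mathbf Z_\alpha'-\mathbf F_\alpha(\mathbf z))]}{f_\alpha(\mathbf z)},$$

and set $\mathbf u_\alpha=\mathbf 0$ at other times. This field is smooth in $\mathbf z$ and locally Lipschitz uniformly in $\alpha$. Since $\mathbf F_\alpha$ is $\alpha$-Lipschitz, $|\mathbf u_\alpha|\le c't\rho+\alpha_f\kappa\le t\rho$ for small $\kappa$. It therefore defines a policy in $\mathcal V(\rho,T)$.

By construction, $\partial_\alpha f+\operatorname{div}(f(\mathbf F+\mathbf u))=0$. A weakly continuous probability solution of the continuity equation with a bounded, locally Lipschitz field is transported by the flow of that field (Ambrosio et al., 2008, Proposition 8.1.8). The policy thus carries $f_{\alpha_T}$ to $f_{\alpha_f}$. Its actual density at the horizon is $p_{\alpha_T}$, and $f_{\alpha_T}\to p_{\alpha_T}$ in $L^1$ as $\kappa\to0$. Choosing $\kappa$ small enough for each $N$ completes the proof. □

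### C.3 Theorem: Above the threshold, a tie reaches every mode

*Proof of Theorem 1(b).* Shrinking the ball if necessary, take $\rho=(1+3\varepsilon)\rho_*$ for a small fixed $\varepsilon>0$. Let $k=\lceil1/\rho_*\rceil$, so that

$$k\asymp b^{4/3},\qquad\sqrt k\sim(1-\beta)\rho_*b^2,\qquad\nu\sqrt k=o(\rho_*).$$

Choose $\delta$ with $(1-\beta)/(1-\beta-\delta)=1+\varepsilon$, and set $\alpha_1=(1-\delta)b$. Let $I$ index the $k$ largest $g_i$, and let $\bar g$ be their mean. Draw $j\sim\pi^\star$ independently of the noise. By Lemma 5, w.h.p. $j\notin I$ and $|g_j|\le b$, uniformly in $\pi^\star$. If any of the likely events used in this proof fails, we apply no control.

We will prescribe $\mathbf a_i\cdot\mathbf u=c_i$ on at most $k+1$ indices, with $|c|\le2\rho_*$. The corresponding Gram matrix is within $k\mu=o(1)$ of the identity in operator norm. The solution $\mathbf u$ in the span of these $\mathbf a_i$ therefore has $|\mathbf u|\le(1+o(1))|c|$. For every other index $l$, it has $|\mathbf a_l\cdot\mathbf u|\le2\mu\sqrt{k+1}\,|c|\le\mu$.

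**Gather.** On $[\alpha_T,\alpha_1]$, prescribe

$$c_i=\frac{\bar g-s_i(\alpha_T)}{\alpha_1-\alpha_T}-(Gm)_i,\qquad i\in I.$$

These scores move linearly to $\bar g$. As long as the state has stayed quiet, Lemma 5(b,d) gives

$$|c|\le\frac{\mathrm{sp}_k(g)+\nu b\sqrt k}{\alpha_1-\alpha_T}+\nu\sqrt k=(1+\varepsilon+o(1))\rho_*.$$

Moreover, the scores in $I$ have then moved by $O(\log b/b)$ since time zero, and all others by $o(1/b)$. Both amounts are $o(b^{-3/4})$, so by continuity the state stays quiet through $\alpha_1$.

**Hold.** From $\alpha_1$ on, write $\bar m=\frac1k\sum_{i\in I}m_i$ and prescribe

$$c_i=\bar m-(Gm)_i\quad(i\in I),\qquad c_j=(1+\varepsilon)\rho_*+m_j-(Gm)_j.$$

All scores in $I$ have derivative $\bar m$, so they keep a common value $\bar s$ and the common weight $\bar m$. Consequently $|c|\le(1+\varepsilon)\rho_*+\mu\sqrt{k+1}$.

We have $\bar s'\le1/k\le\rho_*$ and $s_j'\ge(1+\varepsilon)\rho_*$, and the initial gap is at most $3b$. So $s_j$ reaches $\bar s$ within time $3b/(\varepsilon\rho_*)=O(b^{7/3})=o(\sqrt D)$. The stage ends at that moment.

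**No other mode overtakes the tie.** For $l\notin I\cup\{j\}$, let $d_l=b(\bar s-s_l)$. By Lemma 5(b), $d_l\ge(\xi_l-\log k)_++3/4$ at time $\alpha_1$. We claim that $d_l>(\xi_l-\log k)_++1/2$ for all such $l$ throughout the stage. While this holds,

$$d_l'/b\ge\bar m\,(1-e^{-\alpha d_l/b})-2\mu.$$

Up to time $2b$, each $d_l$ thus loses at most $4\mu b^2=o(1)$. After time $2b$, Lemma 5(c) gives w.h.p.

$$1/\bar m\le k+1+\sum_le^{-2d_l}\le k\log k.$$

Since $\mu k\log k\to0$, every $d_l$ is then increasing, which proves the claim.

Thus $s_j$ becomes maximal under a control bounded by $(1+2\varepsilon)\rho_*$, and Lemma 6 applies. □

*Proof of Corollary 2.* The new weights are obtained by replacing $s_j$ with $\hat s_j=s_j-\alpha^{-1}\log(1/w)$. Run the same construction, using $\hat s_j$ in every comparison of scores. Lemma 5(d) allows one low coordinate, and the estimates of Lemma 6 persist because $\hat s_j'\ge s_j'$. The hold stage has ended once $\varepsilon\rho_*(\alpha-\alpha_1)\ge3b+\alpha^{-1}\log(1/w)$. This happens by time $O(b/\rho_*+\sqrt{\log(1/w)/\rho_*})=o(\sqrt D)$. □

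### C.4 Theorem: Below the threshold, only the initial leaders can win

*Proof of Theorem 1(a).* We begin with the lower bound on $M$. The plan is to show that, soon after the decision time, the weights under any control are nearly uniform on some set. The control budget makes that set small, and a small set advances too quickly to be caught.

Since $\rho\theta^2=(\rho/\rho_*)^3$, for every small fixed $\varepsilon>0$ the quantities

$$\Theta=(1+\varepsilon)\theta,\qquad k=\lceil(1+\varepsilon)^2\Theta^2\rceil$$

satisfy $k\to\infty$, $k=O(b^{4/3})$ and $k\rho\le1-4\varepsilon$.

Let $|e|_{(k)}$ be the Euclidean norm of the $k$ entries of $e$ that are largest in absolute value. This is a permutation-invariant norm. Write (4) as $s'=m+e$. Because $\mu\sqrt k=O(\mu b^2\rho)=o(\rho)$,

$$|e|_{(k)}\le\mu\sqrt k+\sqrt{1+k\mu}\,|\mathbf u|\le\rho\,\mathbf 1\{\alpha\ge\alpha_T\}+o(\rho).\tag{5}$$

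Set $\delta=\varepsilon(1-\beta)/4$, $\alpha_1=(1+\delta)b$ and $\alpha_2=(1+2\delta)b$. Then $b\int_0^{\alpha_2}|e|_{(k)}\,\mathrm d\alpha\le\Theta$.

**Step 1: The control amounts to a small change of the initial scores.** Fix $\alpha\le\alpha_2$. Solve $\tilde s'(a)=\operatorname{softmax}(a\tilde s(a))$ backward from $\tilde s(\alpha)=s(\alpha)$, and put $\tilde g=\tilde s(0)$.

The difference $d=s-\tilde s$ satisfies $d'=\Lambda d+e$, where $\Lambda$ is $a$ times an average of softmax Jacobians $\operatorname{diag}(m)-mm^\top$. So $-\Lambda$ is symmetric, with nonnegative off-diagonal entries and zero row sums, and the backward propagators are doubly stochastic. By Birkhoff's theorem they do not increase any permutation-invariant norm. Hence

$$b\,|\tilde g-g|_{(k)}\le\Theta.\tag{6}$$

Along the forward flow, $(\tilde s_i-\tilde s_l)'$ is a nonnegative multiple of $\tilde s_i-\tilde s_l$. Therefore $\tilde g$ has the same ordering as $s(\alpha)$, and its gaps are no larger.

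We record two consequences. First, since $k>\Theta^2$, fewer than $k$ indices have $|\tilde g_i-g_i|>1/b$. Call them exceptional. W.h.p. $\xi_{(2k)}\le\log k+1$, so

$$b(b-\tilde g_{[k]})\le\xi_{(2k)}+1\le\log k+2.\tag{7}$$

Second, sorting two vectors does not increase their distance in a permutation-invariant norm. This is Lidskii's theorem for diagonal matrices (Bhatia, 1997). It gives

$$b\,\mathrm{sp}_k(g)\le b\,\mathrm{sp}_k(\tilde g)+\Theta\le b\,\mathrm{sp}_k(s(\alpha))+\Theta.\tag{8}$$

**Step 2: The weights have concentrated by time $\alpha_1$.** Let $q=\sum_im_i^2$, and apply Step 1 at $\alpha_1$. If $i$ is neither exceptional nor among the top $k$, then by (7),

$$m_i/m_{[k]}\le e^{-\alpha_1(\tilde g_{[k]}-\tilde g_i)}\le e^{-(1+\delta)(\xi_i-\log k-3)_+}.$$

Exceptional indices outside the top $k$ have ratio at most one. By Lemma 5(c), the total weight outside the top $k$ is at most $Ck\,m_{[k]}$, where $C=O_P(1)$. The top $k$ therefore carry weight at least $1/(1+C)$. By Cauchy–Schwarz, w.h.p.

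$$q(\alpha_1)>q_0:=1/(k\log k).$$

**Step 3: The weights become nearly flat.** Let $V=\sum_im_i(m_i-q)^2$ and $\eta=(\log k)^{-2}$. Write $\operatorname{Cov}_m$ for covariance when the index is drawn from $m$. Differentiating the softmax gives

$$q'=2\operatorname{Cov}_m(m,s)+2\alpha V+2\alpha\operatorname{Cov}_m(m,e).$$

The first term is nonnegative, because $m$ and $s$ have the same ordering. Suppose that $q\ge q_0$ and $V>\eta q^2$. By (5), $|e|_{(k)}\le1/k$. Separating the $k$ largest entries of $e$ from the rest,

$$\sum_im_ie_i^2\le(\sqrt q+1/k)\,|e|_{(k)}^2\le2\sqrt q/k^2\le\eta q^2/4\le V/4.$$

The third inequality uses $\eta q^{3/2}\ge k^{-3/2}(\log k)^{-7/2}$. Cauchy–Schwarz now gives $|\operatorname{Cov}_m(m,e)|\le V/2$, and so $q'\ge\alpha V$.

Starting from $\alpha_1$, it follows that $q$ increases and $(1/q)'\le-\eta b$ for as long as $V>\eta q^2$. This can last at most $k(\log k)^3/b=o(b)$. So there is a time $\alpha_*\in[\alpha_1,\alpha_2]$ at which $q\ge q_0$ and $V\le\eta q^2$.

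**Step 4: Fewer than $k$ modes share the lead.** At $\alpha_*$, put $K=1/q$ and $r_i=m_i/q$. Then

$$\sum_ir_i=K,\qquad\sum_ir_i(r_i-1)^2\le\eta K.$$

Let $I=\{i:r_i\ge\varepsilon/2\}$ and $n=|I|$. Since $\max_ir_i\ge1$, we have $1\le n\le2K/\varepsilon$. The last display gives

$$\sum_{l\notin I}r_l\le4\eta K,\qquad\sum_{i\in I}(r_i-1)^2\le\frac{2\eta K}{\varepsilon},\qquad\sum_{i\in I}\log^2r_i\le\frac{8\eta K}{\varepsilon^3}.\tag{9}$$

By Cauchy–Schwarz, $n=(1+o(1))K$, and the geometric mean of $r_i$ over $I$ is $1+o(1)$. Let $\bar s$ be the mean score over $I$, and let $y_l=e^{\alpha(s_l-\bar s)}$. At $\alpha_*$, $y_l$ is $r_l$ divided by that geometric mean. Therefore

$$\max_{l\notin I}y_l<\varepsilon,\qquad\sum_{l\notin I}y_l<\varepsilon n.\tag{10}$$

Suppose that $n\ge k$. Then $I$ contains the top $k$ scores. Since $\alpha_*\ge b$ and $\eta K\le k/\log k$, the last bound in (9) gives $b\,\mathrm{sp}_k(s(\alpha_*))=o(\sqrt k)$. Equation (8) and Lemma 5(b) then give $(1-o(1))\sqrt k\le\Theta$, contradicting the definition of $k$. So $n<k$.

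**Step 5: These modes are never caught.** Keep $I$ fixed from now on. While (10) holds, Jensen's inequality gives $m_l\le y_l/n$ for $l\notin I$. Hence $m_l\le\varepsilon/n$ and $\sum_{i\in I}m_i\ge1-\varepsilon$. Since $n+1\le k$, Equation (5) gives

$$\Big|\frac1n\sum_{i\in I}e_i-e_l\Big|\le\sqrt{1+\frac1n}\;|e|_{(k)}\le\frac{(1+o(1))k\rho}{n}\le\frac{1-3\varepsilon}{n}.$$

Thus $(\bar s-s_l)'\ge\varepsilon/n$ for every $l\notin I$. Each $y_l$ decreases, so (10) holds forever. In particular, the largest score, which identifies the nearest mode, always belongs to $I$.

For $i\in I$, Equations (6) and (7) at $\alpha_*$ give $\xi_i\le\Theta+\log k+2\le(1+2\varepsilon)\theta$. So w.h.p. no policy ends at a mode with a larger deficit. By Lemma 5(a) and a union bound,

$$\pi_{\mathbf v}(S)\le o(1)+|S|\,e^{(1+3\varepsilon)\theta}/N$$

for every $S$ and every $\mathbf v\in\mathcal V(\rho,T)$. Since $\varepsilon$ is arbitrary, $M\ge Ne^{-(1+o(1))\theta}$.

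**The matching policy.** Take any $S$ of size $\lceil Ne^{-(1-4\varepsilon)\theta}\rceil$, and let $j$ minimize $\xi_j$ over $S$. By Lemma 5(a), w.h.p. $\xi_j\le(1-3\varepsilon)\theta$. Apply $\mathbf u=(1-\varepsilon)\rho\,\mathbf a_j$ from $\alpha_T$ until $s_j$ is maximal.

Suppose this has not happened by time $(1-\varepsilon(1-\beta))b$. By Lemma 5(d) and continuity, the state stays quiet until then, and the other scores move by $o(1/b)$. They remain below $b+O_P(1)/b$. Meanwhile $b(s_j-g_j)\ge((1-\varepsilon)^2-o(1))\theta$, so $s_j\ge b+\varepsilon\theta/b$. Since $\theta\to\infty$, this is w.h.p. a contradiction. Lemma 6 now gives a policy with $\pi_{\mathbf v}(S)\to1$, so $M\le Ne^{-(1-o(1))\theta}$. □

### C.5 Theorem: A late horizon raises the threshold to $1/\sqrt2$

*Proof of Theorem 3.* The state at the horizon has the law of $\alpha_T\mathbf a_J+\boldsymbol\zeta$, with $J$ uniform and $\boldsymbol\zeta$ an independent standard Gaussian. In this proof, let $g_i=\mathbf a_i\cdot\boldsymbol\zeta$ and $\Gamma_i=b+1-g_i$.

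W.h.p., all $\Gamma_i\ge0$ and $|g_J|\le\sqrt b$. We have $s_J=\alpha_T+g_J$ and $s_i\le\mu\alpha_T+g_i$ for $i\neq J$. Since $\beta>1$, there is a constant $c>0$ such that, at the horizon,

$$s_J-s_i\ge2cb+\Gamma_i\qquad\text{for all }i\ne J.$$

Lemma 5(c) with $k=1$ gives $\sum_ie^{-\alpha_T\Gamma_i}=O_P(1)$. So at any later time, the modes with $s_J-s_i\ge cb+\Gamma_i$ have total weight $o(1)$. Call them *distant*.

Suppose that $\rho<1/\sqrt2$. While all $i\ne J$ are distant,

$$(s_J-s_i)'\ge1-o(1)-\rho\sqrt{2+2\mu},$$

which is bounded below by a positive constant. They therefore stay distant and $m_J\to1$. Since $|\mathbf u|\le t\rho\to0$ along the trajectory, every policy ends at $J$, including the base model.

Suppose instead that $\rho>1/\sqrt2$ and $\beta<\infty$. We may assume $\rho\le3/4$. Fix $\omega\in(1/2,\rho/\sqrt2)$, so that $\omega<0.54$, and draw $j\sim\pi^\star$ independently. If $j\neq J$, apply $\mathbf u=\omega(\mathbf a_j-\mathbf a_J)$, identifying $J$ as the leader at the horizon. The gap $s_J-s_j$ starts at $O(b)$ w.h.p. and closes at rate at least $2\omega-1-o(1)$.

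While $\alpha(s_J-s_j)\ge1$ and the remaining modes are distant, we have $m_J\ge0.7$. Then $s_J'\ge0.1$, whereas the distant scores move at rate $o(1)$, so the lead of $J$ over them grows. Once $\alpha(s_J-s_j)$ first reaches $1$, the gap closes within time $O(1/b)$, during which all scores move by $O(1/b)$. Hence $s_j$ becomes maximal by time $O(b)$, and Lemma 6 applies. □

### C.6 Theorem: A stochastic sampler cannot be delayed

*Proof of Theorem 4.* Let $Q$ be the path law of (3) under the policy, and $P$ its law when $\mathbf u=\mathbf 0$. Under $P$, the process has the law of $\tau\mathbf a_J+\mathbf B_\tau$, with $J$ uniform and independent of $\mathbf B$ (Montanari, 2023).

We compare the two laws by Girsanov's theorem, as in Chen et al. (2023). The cost of the comparison grows with time, so the main task is to show that the policy cannot postpone the decision.

Under $Q$, the log-likelihood ratio up to time $\tau$ is $\int\mathbf u\cdot\mathrm d\mathbf B+\frac12\int|\mathbf u|^2$, with $|\mathbf u|\le\rho$. For $\varepsilon>0$ and any event $E$ determined by time $\tau$, the exponential martingale inequality gives

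$$Q(E)\le e^{(1+\varepsilon)\rho^2\tau/2}P(E)+e^{-\varepsilon^2\rho^2\tau/8}.\tag{11}$$

Call the maximizer of $\mathbf a_i\cdot\mathbf y$ the leader. Under $P$ and given $J$, the process $\exp(-\frac12(\mathbf a_J-\mathbf a_i)\cdot\mathbf y_\tau)$ is a supermartingale with mean at most $e^{-\Delta^2\tau/8}$ for each $i\ne J$. By the maximal inequality,

$$P(J\text{ is not the unique leader at some time}\ge\tau)\le Ne^{-\Delta^2\tau/8}.\tag{12}$$

Choose $\varepsilon$ so that $\ell=(1+\varepsilon)^2\rho^2/2<\Delta^2/8$, and set

$$\tau_n=\frac{(1+\varepsilon)^{n+1}\log N}{\Delta^2/8-\ell},\qquad n\ge0.$$

Let $E_n$ be the event that no single mode is the unique leader throughout $[\tau_n,\tau_{n+1}]$. Equations (11) and (12) give

$$\sum_nQ(E_n)\le\sum_n\Big(N^{1-(1+\varepsilon)^{n+1}}+e^{-\varepsilon^2\rho^2\tau_n/8}\Big)=o(1).$$

So under $Q$, the leader w.h.p. never changes after $\tau_0$. Applying (11) and (12) once more,

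$$\tfrac12-o(1)\le Q(\text{the leader at }\tau_0\text{ is in }S)\le e^{\ell\tau_0}|S|/N+o(1).$$

Thus $|S|\ge\frac13Ne^{-\ell\tau_0}$. As $\varepsilon\to0$, the ratio $\ell\tau_0/\log N$ tends to $4\rho^2/(\Delta^2-4\rho^2)$, which completes the proof. □
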